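# The optimal exponent for representable clustering of sparse hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agdur classified the excisive and functorial overlapping clustering schemes for hypergraphs, up to isomorphism, as the representable schemes $\Pi_{\mathfrak R,k}$. He also showed that for finite $\mathfrak R$ they can be computed in time $O(n^{\alpha(\mathfrak R)})$ on simple graphs of bounded expansion, where $\alpha(\mathfrak R)$ is the largest independence number of a representing graph.

We determine the optimal exponent. For every finite $\mathfrak R$, every $k$ and every subgraph-closed class of hypergraphs of bounded expansion, we define an integer $\gamma$ such that the list of communities has worst-case size $\Theta(n^\gamma)$, and we compute this list in time $O(n+n^\gamma)$. Always $\gamma\le\min\{\alpha(\mathfrak R),k\}$. In particular, the non-overlapping schemes $\Pi_{\mathfrak R,1}$ all take linear time. The algorithm extends to nowhere dense classes at the cost of a factor $n^\varepsilon$. Under a standard hypothesis, no other subgraph-closed class of simple graphs admits an exponent independent of $\mathfrak R$.

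## 1 Introduction

One transparent way to find communities in a network is to fix some small patterns, or *motifs*, and to merge occurrences of them that overlap enough. Clique percolation [4, 5] is the best-known method of this kind. Such methods also arise from axioms. Carlsson and Mémoli [2] showed this for partitions of metric spaces, and Culbertson, Guralnik, Hansen and Stiller [3] took up the functorial study of overlapping clusters.

For hypergraphs, Agdur [1] relates three properties of a clustering scheme:

1. *Functoriality*: enlarging the graph never breaks up a part.
2. *Excisiveness*: each part is still a part of the subgraph it induces.
3. *Representability*: the scheme is $\Pi_{\mathfrak R,k}$, which merges copies of motifs from $\mathfrak R$ whenever they share at least $k$ vertices.

His main theorem has two halves. The first says that representable schemes are excisive and functorial, and that the converse holds up to isomorphism. The second says that, for finite $\mathfrak R$, the scheme $\Pi_{\mathfrak R,k}$ can be computed in time $O(n^{\alpha(\mathfrak R)})$ on any class of simple graphs of bounded expansion. We are mainly concerned with the second half.

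Agdur's algorithm lists every copy of every motif. (The first version of [1] announced quadratic time for $k=1$, but the bound proved there also includes the number of copies.) Known tools improve on his bound in two ways. Liu [8], following Eppstein [6] and Nešetřil and Ossona de Mendez [7], determined the exact exponent of the maximum number of copies, which is as far as listing them can go. Alternatively, first-order query enumeration [9] lists the sets of at most $k+1$ vertices that lie in a copy, and this readily gives time $O(n^{k+1})$. Neither bound is tight. For the star $K_{1,a}$ with $k=a$ on forests, the three bounds are $n^a$, $n^a$ and $n^{a+1}$, while our algorithm takes linear time.

To state the result, call the union of one class of merged copies a *community*. The *community list* has one entry for each class, and its *size* is the sum of the cardinalities of its entries. Deleting repeated entries gives the parts of $\Pi_{\mathfrak R,k}(G)$. We write $|R|$ for the number of vertices of $R$ and $\kappa(R)$ for its vertex connectivity.

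**Theorem 1.1 (Main results).** *Let $\mathfrak R$ be a finite set of hypergraphs, let $k\in\{1,2,\dots,\infty\}$, and let $\mathcal C$ be a subgraph-closed class of hypergraphs containing some member of $\mathfrak R$. Let $\gamma=\gamma(\mathfrak R,k,\mathcal C)$ be the integer of Definition 4.2.*

1. *Suppose $\mathcal C$ has bounded expansion. Then the community list and $\Pi_{\mathfrak R,k}(G)$ can be computed in time $O(n+n^\gamma)$ for $n$-vertex $G\in\mathcal C$. The maximum size of the community list, over members of $\mathcal C$ with at most $n$ vertices, is $\Theta(n^\gamma)$.*
2. *If $\mathcal C$ is nowhere dense, both can be computed in time $O(n^{\max\{1,\gamma\}+\varepsilon})$ for every $\varepsilon>0$.*
3. *For every $\mathcal C$,*
$$\gamma\le\max_{R\in\mathfrak R}\ \min\left\{\alpha(R),\ \left\lceil\frac{|R|-\kappa(R)}{\max\{1,\,|R|-k+1\}}\right\rceil\right\}\le\min\{\alpha(\mathfrak R),k\}.$$

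So on a class of bounded expansion the running time is:

- linear for every $\mathfrak R$ when $k=1$;
- linear for connected motifs when $k=2$, and for $(k-1)$-connected motifs in general;
- at most quadratic when all motifs have at least $2k-2$ vertices;
- $O(n^k)$ in all cases.

These upper bounds also hold for classes that are not subgraph-closed, since taking the closure preserves sparsity. If the closure contains no motif, there are no communities at all.

Part 1 says that the algorithm is worst-case optimal for producing the community list, separately for each scheme and each class. If only the distinct parts are wanted, the output can be smaller. Section 6 shows that the bound in terms of $|R|$ and $k$ is still attained for that problem. It also shows, under a standard hypothesis, that the worst-case output size no longer governs the running time.

Several ingredients come from earlier work. Duplicating pieces of a motif to obtain lower bounds is the method of [6, 7, 8], and our admissible flowers correspond to Liu's duplicable collections of separations. For $k=\infty$, the size estimate in part 1 is a case of his theorem. Reducing to trees of bounded height and truncating their isomorphism types is standard in sparse model checking [10, 11], and Lemma 5.5 uses Monien's representative families [13]. What we add is the distinction between loose and rigid petals, the resulting small family of copies that is close to every copy, and the recovery of the communities from that family.

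Finally, Section 7 makes two elementary additions to the first half of Agdur's theorem. It turns that half into an equivalence, and it shows that no functorial notion of line graph can replace the isomorphism by equality.

## 2 Preliminaries

**List of notation and conventions**

1. A *graph* is a finite hypergraph. Edges and motifs are non-empty. Parallel edges affect nothing, so we identify an edge with its vertex set. A *loop* is an edge of size one.
2. The *shadow* of $G$ is the simple graph joining two vertices when they lie in a common edge. The parameters $\alpha$ and $\kappa$ refer to the shadow, with $\kappa(K_a)=a-1$.
3. We write $[m]=\{1,\dots,m\}$ and $r=\max_{R\in\mathfrak R}|R|$.
4. Algorithms are deterministic and run on a RAM with words of logarithmic length. The algorithms and all constants may depend on $\mathfrak R$, $k$ and $\mathcal C$.

Let $\nabla_d(G)$ be the largest ratio of edges to vertices in a depth-$d$ shallow minor of the shadow of $G$. A class has *bounded expansion* if every $\nabla_d$ is bounded on it. It is *nowhere dense* if, for every $d$, some complete graph is not a depth-$d$ shallow minor of any of its shadows. In that case $\nabla_d(G)=O(n^\varepsilon)$ for all $d$ and all $\varepsilon>0$ [11].

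To treat the two cases together, we let $O^*(f)$ mean $O(f)$ for bounded expansion, and $O(fn^\varepsilon)$ for every $\varepsilon>0$ for nowhere dense classes. We use the following theorem of Nešetřil and Ossona de Mendez [11]; see also [12, Theorem 34].

**Theorem 2.1.** *For every $p$ there are an integer $d$, a polynomial $Q$ and an algorithm with the following property. Given a simple $n$-vertex graph $G$, it colours the vertices with at most $Q(\nabla_d(G))$ colours, in time $O(Q(\nabla_d(G))\,n)$, so that any $p$ colour classes induce a graph of tree-depth at most $p$.*

The only fact about tree-depth that we need is that a graph of tree-depth at most $p$ has no path on $2^p$ vertices.

## 3 Definitions

**Definition 3.1.** A *morphism* $H\to G$ is an injection $V(H)\to V(G)$ that sends edges to edges. A class $\mathcal C$ is *subgraph-closed* if $H\in\mathcal C$ whenever $H$ has a morphism into a member of $\mathcal C$. The restriction $G|_U$ has vertex set $U$ and all edges of $G$ contained in $U$.

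**Definition 3.2.** A *copy* in $G$ is a vertex set $\omega(V(R))$, where $R\in\mathfrak R$ and $\omega:R\to G$ is a morphism. The simple graph $L(G)$ has the copies as its vertices, and two distinct copies are adjacent if they share at least $k$ vertices. The *community* of a component of $L(G)$ is the union of its copies. The parts of $\Pi_{\mathfrak R,k}(G)$ are the communities.

In the notation of [1], $L(G)=\Lambda_k(\Phi_{\mathfrak R}(G))$. A morphism $H\to G$ sends walks in $L(H)$ to walks of the same length in $L(G)$. Also, the copies in $G|_U$ are exactly the copies in $G$ that are contained in $U$.

**Definition 3.3.** An *elimination tree* of $H$ is a rooted tree $T$ on $V(H)$ and one extra node, the root, such that every edge of $H$ is contained in a path from the root to a leaf. We write $T_v$ for the subtree rooted at $v$. A set of nodes is *closed* if it contains the root and the parent of each of its other members. The smallest closed set containing $Z$ is denoted $\operatorname{cl}(Z)$.

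**Lemma 3.4.** *Let $\mathcal C$ be nowhere dense and fix $p$. Given $G\in\mathcal C$, in time $O^*(n)$ we can compute a family $\mathcal U_p$ of $O^*(1)$ vertex sets such that every set of at most $p$ vertices lies in one of them. In the same time we can compute, for each $U\in\mathcal U_p$, an elimination tree of $G|_U$ of height at most $2^p$.*

*Proof.* Colour the shadow by Theorem 2.1, and take all unions of at most $p$ colour classes. For such a union $U$, take a depth-first search forest of the shadow of $G|_U$ and attach it to a new root. The height is at most $2^p$. Adjacent vertices are comparable in a depth-first search forest, and edges of $G|_U$ are cliques of its shadow, so this is an elimination tree.

It remains to see that the shadows and restrictions can be computed in time $O^*(n)$. The shadows in $\mathcal C$ have bounded clique number, so all edges have size at most some constant $c$. A graph with an elimination tree of height $h$ has at most $2^h$ edges per vertex. The existence of $\mathcal U_c$ therefore shows that $G$ has $O^*(n)$ edges, which suffices. ∎

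## 4 Rigidity

From here to the end of Section 5, we fix $\mathfrak R$, $k$ and $\mathcal C$ as in Theorem 1.1.

A sparse graph contains many copies when several pieces of a motif can be chosen independently. It has many communities only if these choices cannot be changed by walking in $L(G)$. The next two definitions make this precise.

**Definition 4.1.** A *flower* $F=(R;P_1,\dots,P_t)$ consists of a motif $R\in\mathfrak R$ and $t\ge0$ disjoint non-empty subsets of $V(R)$, its *petals*, such that no edge of $R$ meets two petals. The remaining vertices form the *core* $K$.

The *blow-up* $F[m]$ has vertex set $K\cup\bigcup_i(P_i\times[m])$. For $\mathbf j\in[m]^t$, let $\omega_{\mathbf j}$ be the map on $V(R)$ that fixes $K$ and sends $v\in P_i$ to $(v,j_i)$. The edges of $F[m]$ are all the sets $\omega_{\mathbf j}(e)$ with $e$ an edge of $R$. We write $X_{\mathbf j}$ for the copy $\omega_{\mathbf j}(V(R))$.

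There are finitely many flowers. The graph $F[m]$ is a restriction of $F[m+1]$, and permuting the indices of any one petal is an automorphism of $F[m]$.

**Definition 4.2.** A flower $F$ is *admissible* if $F[m]\in\mathcal C$ for all $m$. Its petal $P_i$ is *loose* if there are $m$ and $\mathbf j,\mathbf j'\in[m]^t$ with $j_i\ne j'_i$ such that $X_{\mathbf j}$ and $X_{\mathbf j'}$ lie in the same component of $L(F[m])$. Otherwise $P_i$ is *rigid*.

We let $\gamma(\mathfrak R,k,\mathcal C)$ be the largest number of petals in an admissible flower with at most one loose petal.

This is well defined, since a motif in $\mathcal C$ with no petals is an admissible flower. Note that the walk witnessing looseness may use copies of any of the motifs.

**Example 4.3.** Let $\mathfrak R=\{K_{1,a}\}$ and $k\le a$. In a flower with at least two petals, the centre lies in the core, so the blow-ups are stars. Replacing one leaf at a time shows that every petal is loose. Hence $\gamma\le1$. For $k=a+1$ the graph $L(G)$ has no edges, so every petal is rigid, and $\gamma=a$ on the class of forests.

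**Lemma 4.4.** *For every $m$, some graph in $\mathcal C$ with at most $rm$ vertices has a community list of size at least $m^\gamma$.*

*Proof.* If $\gamma=0$, take a motif in $\mathcal C$. Otherwise, take an admissible flower $F$ with $t=\gamma$ petals, of which $P_1,\dots,P_{t-1}$ are rigid, and fix $y\in P_t$. To each $\mathbf j\in[m]^t$ associate the component of $X_{\mathbf j}$ in $L(F[m])$ together with the vertex $(y,j_t)$ of its community. The component determines $j_1,\dots,j_{t-1}$, and the vertex determines $j_t$. So these $m^t$ pairs are distinct. ∎

**Lemma 4.5.** *The inequalities in part 3 of Theorem 1.1 hold.*

*Proof.* Let $(R;P_1,\dots,P_t)$ have at most one loose petal, and put $s=\max\{1,|R|-k+1\}$. Choosing one vertex from each petal gives $t\le\alpha(R)$.

If $|P_i|\le|R|-k$, then changing only the $i$th index of $X_{\mathbf j}$ gives an adjacent copy, so $P_i$ is loose. Thus rigid petals have at least $s$ vertices. If $t\ge2$, deleting the core disconnects the shadow, so $|K|\ge\kappa(R)$. Therefore
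$$(t-1)s+1\le|R|-\kappa(R),$$
which gives $t\le\lceil(|R|-\kappa(R))/s\rceil$. This also holds for $t\le1$, because $\kappa(R)<|R|$. Finally, $|R|\le s+k-1\le sk$, so the ceiling is at most $k$. ∎

A walk that changes a loose petal may change other petals as well. By symmetry we can avoid this. Write $\mathbf 1=(1,\dots,1)$, and let $\mathbf e_i$ be the $i$th unit vector.

**Lemma 4.6.** *There are constants $m_0\ge2$ and $\ell_0$ such that the following hold for every flower $F$.*

1. *If $F[m_0]\in\mathcal C$, then $F$ is admissible.*
2. *If $P_i$ is loose, then $X_{\mathbf 1}$ and $X_{\mathbf 1+\mathbf e_i}$ are at distance at most $\ell_0$ in $L(F[m_0])$.*

*Proof.* If $F$ is not admissible, then $F[m]\notin\mathcal C$ for all large $m$, since $\mathcal C$ is subgraph-closed.

Now let $m,\mathbf j,\mathbf j'$ witness that $P_i$ is loose. The copies $X_{\mathbf j}$ and $X_{\mathbf j'}$ are also connected in $L(F[m+1])$. Apply the automorphism that exchanges the indices $j_i$ and $m+1$ of $P_i$. It fixes $X_{\mathbf j'}$ and sends $X_{\mathbf j}$ to some $X_{\mathbf j''}$, where $\mathbf j''$ differs from $\mathbf j$ in exactly the $i$th coordinate. Hence $X_{\mathbf j}$ and $X_{\mathbf j''}$ are connected. Permuting indices gives a walk from $X_{\mathbf 1}$ to $X_{\mathbf 1+\mathbf e_i}$, and this walk is present in every larger blow-up.

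As there are finitely many flowers and petals, sufficiently large $m_0$ and $\ell_0$ work for all of them. ∎

## 5 Computing representable clustering schemes in optimal time

The algorithm has two steps. We first find $O^*(n^\gamma)$ copies that come within bounded distance of every copy. We then decide which of them are connected, without examining all pairs. Both steps are carried out in elimination trees, and Lemma 3.4 transfers them to $G$.

**Definition 5.1.** Let $T$ be an elimination tree of $H$ of height at most $h$, and let $q\ge1$.

The *label* of a node $v$ records its depth and, for each edge of $H$ whose deepest vertex is $v$, the set of depths of the vertices of that edge. The *type* of $v$ is defined from the leaves upwards. It records the label of $v$ and, for each type $\tau$, the minimum of $q$ and the number of children of $v$ of type $\tau$.

For each node and each type, we *mark* $q$ of its children of that type, or all of them if there are fewer. An unmarked node other than the root is *surplus*.

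Let $T'$ be an elimination tree, also of height at most $h$, of a graph $H'$. A map from a closed subset of $T$ to $T'$ is *faithful* if it is injective, preserves types, and commutes with taking parents.

For fixed $h$ and $q$ there are boundedly many types, and types and marks can be computed in linear time. The labels let us test in constant time whether a set of bounded size is an edge. A faithful map sends each edge contained in its domain to an edge, since an edge consists of the ancestors of its deepest vertex at the recorded depths. So it also sends copies to copies and preserves their adjacency.

**Lemma 5.2.** *Let $|Z|\le q$, and let $A\subseteq\operatorname{cl}(Z)$ be closed. Every faithful map $\varphi$ on $A$ extends to a faithful map on $\operatorname{cl}(Z)$ that sends all nodes outside $A$ to marked nodes.*

*Proof.* We add one node at a time. Let $v\in\operatorname{cl}(Z)\setminus A$ have parent $u\in A$ and type $\tau$, and suppose that $j$ children of $u$ of type $\tau$ lie in $A$. Since $u$ has at most $q$ children in $\operatorname{cl}(Z)$, we have $j+1\le q$. The node $\varphi(u)$ has the same type as $u$, so it has at least $j+1$ marked children of type $\tau$. Only $j$ of its children of that type lie in $\varphi(A)$. Send $v$ to an unused marked one. ∎

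A *tip* of a copy $X$ is a surplus node of $\operatorname{cl}(X)$ that has no surplus proper descendant in $\operatorname{cl}(X)$. The next lemma is the main step of the proof.

**Lemma 5.3.** *Let $H\in\mathcal C$ have an elimination tree of height at most $h$, and take $q=rm_0$. For every copy $X$ in $H$ and every $x\in X$, there is a copy $X'$ that contains $x$, has at most $\gamma$ tips, and is within distance $rh\ell_0$ of $X$ in $L(H)$.*

*Proof.* The set $\operatorname{cl}(X)$ has at most $rh$ surplus nodes. So it suffices to prove the following: if $X$ has more than $\gamma$ tips, then some copy within distance $\ell_0$ of $X$ contains $x$ and has fewer surplus nodes in its closure.

Let $X=\omega(V(R))$ have tips $v_1,\dots,v_t$, with $t>\gamma$. The tips are pairwise incomparable, so the sets $P_i=\omega^{-1}(T_{v_i})$ are disjoint and no edge of $R$ meets two of them. They are also non-empty. Hence $F=(R;P_1,\dots,P_t)$ is a flower and $t\le r$. We will embed $F[m_0]$ in $H$.

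Since $v_i$ is surplus, it has $q$ marked siblings of its own type. At most $r$ of these lie in $\operatorname{cl}(X)$, which leaves at least $r(m_0-1)$. We can therefore choose distinct nodes $w_{i,j}\notin\operatorname{cl}(X)$, for $i\in[t]$ and $2\le j\le m_0$, such that $w_{i,j}$ is a marked sibling of $v_i$ of the same type. Put $w_{i,1}=v_i$.

The nodes $w_{i,j}$ are pairwise incomparable. Indeed, a proper ancestor of $w_{i,j}$ is a proper ancestor of $v_i$. It therefore lies in $\operatorname{cl}(X)$ and is not a tip, so it is none of the chosen nodes. Thus the subtrees $T_{w_{i,j}}$ are pairwise disjoint. They also avoid $\omega(K)$: for $j=1$ by the definition of the core, and for $j\ge2$ because they avoid $X$.

For $j\ge2$, consider the map that fixes $\operatorname{cl}(X)\setminus T_{v_i}$ and sends $v_i$ to $w_{i,j}$. It is faithful. By Lemma 5.2, it extends to a faithful map $\varphi_{i,j}$ on $\operatorname{cl}(X)$ that sends $\operatorname{cl}(X)\cap T_{v_i}$ to marked nodes of $T_{w_{i,j}}$. Let $\varphi_{i,1}$ be the identity. Define $g:V(F[m_0])\to V(H)$ by
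$$g(v)=\omega(v)\quad(v\in K),\qquad g(v,j)=\varphi_{i,j}(\omega(v))\quad(v\in P_i).$$
By the previous paragraph, $g$ is injective. Every edge $e$ of $R$ lies in some $K\cup P_i$, and then $g(\omega_{\mathbf j}(e))=\varphi_{i,j_i}(\omega(e))$ is an edge of $H$. So $g$ is a morphism.

It follows that $F[m_0]\in\mathcal C$, and by Lemma 4.6 the flower $F$ is admissible. Since $t>\gamma$, it has at least two loose petals. Choose a loose petal $P_i$ with $x\notin\omega(P_i)$, and put
$$Y=g(X_{\mathbf 1+\mathbf e_i})=\varphi_{i,2}(X).$$
Then $x\in Y$, and by Lemma 4.6 the copy $Y$ is within distance $\ell_0$ of $g(X_{\mathbf 1})=X$. Finally, $\operatorname{cl}(Y)=\varphi_{i,2}(\operatorname{cl}(X))$ arises from $\operatorname{cl}(X)$ by replacing its nodes in $T_{v_i}$ with marked nodes. One of the replaced nodes is the surplus node $v_i$, so the number of surplus nodes has decreased. ∎

**Lemma 5.4.** *Fix $h$, and let $H$ be an $n$-vertex graph given with a tree as in Lemma 5.3. In time $O(n+n^\gamma)$ we can list $O(n^\gamma)$ copies that include every copy with at most $\gamma$ tips.*

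*Proof.* Let $M(u)$ consist of $u$ and all nodes reached from $u$ by repeatedly passing to a marked child. The height and the number of marked children of a node are bounded, so $|M(u)|$ is bounded. For each set $Z$ of at most $\gamma$ vertices, list all copies contained in $\bigcup_{u\in\operatorname{cl}(Z)}M(u)$. After computing types and marks, this takes constant time for each $Z$.

Let $X$ be a copy whose set of tips is $Z$, and let $x\in X$. On the path from the root to $x$, let $u$ be the last node that is either the root or surplus. Then $x\in M(u)$. Also $u\in\operatorname{cl}(Z)$, because every surplus node of $\operatorname{cl}(X)$ has a tip in its subtree. So $X$ is listed if $|Z|\le\gamma$. ∎

For the second step, we need to find the components of a possibly dense graph without constructing it.

**Lemma 5.5.** *Fix $D$. Let $\mathcal A$ and $\mathcal B$ be lists of sets of size at most $D$, and join $A\in\mathcal A$ to $B\in\mathcal B$ when they are disjoint. In time $O(|\mathcal A|+|\mathcal B|)$ we can find a spanning subgraph of this bipartite graph with the same components.*

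*Proof.* We first find a sublist $\mathcal A'$ of bounded size with the following property: every set $W$ of size at most $2D$ that is disjoint from some member of $\mathcal A$ is disjoint from some member of $\mathcal A'$.

Use the following recursion, starting from $S=\emptyset$. Scan $\mathcal A$ for a member $A$ disjoint from $S$, and stop if there is none. Add $A$ to $\mathcal A'$ and, if $|S|<2D$, recurse on $S\cup\{a\}$ for each $a\in A$. There are boundedly many calls.

To check the property, take such a $W$ and follow the recursion while keeping $S\subseteq W$. A member $A$ is found at every such call. If it meets $W$ in an element $a$, then $a\notin S$, so $|S|<2D$ and we can continue to $S\cup\{a\}$. This must end with a member disjoint from $W$.

Construct $\mathcal B'$ in the same way, and keep only the edges with an end in $\mathcal A'$ or $\mathcal B'$. Let $AB$ be any edge. Then $A$ is disjoint from some $B'\in\mathcal B'$. The set $B\cup B'$ is disjoint from $A$, and hence from some $A'\in\mathcal A'$. The walk $A,B',A',B$ uses only kept edges. ∎

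**Lemma 5.6.** *Fix $h$ and $d$. Suppose we are given a graph $H$, an elimination tree of height at most $h$, and a set $\mathcal N$ of copies in $H$. Join two members of $\mathcal N$ when their distance in $L(H)$ is at most $d$. The components of the resulting graph can be computed in time $O(|V(H)|+|\mathcal N|)$.*

*Proof.* Use types with $q=(d+1)r$. For each copy $X$, list $\operatorname{cl}(X)$ in some order as $a_1(X),a_2(X),\dots$. This list has length at most $rh+1$. The *shape* of $X$ records, for each position, the type of that node, the position of its parent, and whether it belongs to $X$. The *pattern* of a pair $(X,Y)$ consists of the two shapes and the set
$$I=\{(i,j):a_i(X)=a_j(Y)\}.$$
There are boundedly many patterns.

We claim that the pattern determines whether $X$ and $Y$ are within distance $d$. Suppose that a pair $(X',Y')$, possibly in another graph, has the same pattern. Then $a_i(X)\mapsto a_i(X')$ and $a_j(Y)\mapsto a_j(Y')$ together define a faithful map on $\operatorname{cl}(X\cup Y)$. The copies on a walk of length at most $d$ from $X$ to $Y$ cover at most $q$ vertices. By Lemma 5.2 the map extends to these vertices, and the extension gives a walk of the same length from $X'$ to $Y'$. This proves the claim. So there is a finite table of *good* patterns, independent of the input, such that $X$ and $Y$ are within distance $d$ exactly when their pattern is good.

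Fix a good pattern $(\sigma,\sigma',I)$. Give each $X\in\mathcal N$ of shape $\sigma$ the key $(a_i(X))_{(i,j)\in I}$. Separately, give each $Y\in\mathcal N$ of shape $\sigma'$ the key $(a_j(Y))_{(i,j)\in I}$. Group equal keys by radix sort. The pair $(X,Y)$ has the chosen pattern exactly when the two keys agree and the sets
$$\{(i,j,a_i(X)):(i,j)\notin I\}\quad\text{and}\quad\{(i,j,a_j(Y)):(i,j)\notin I\}$$
are disjoint, where $i$ and $j$ range over the positions of $\sigma$ and $\sigma'$.

Apply Lemma 5.5 to each group. Doing this for all good patterns gives $O(|\mathcal N|)$ edges on $\mathcal N$ with the required components, and a graph search finds those components. ∎

*Proof of Theorem 1.1.* Part 3 is Lemma 4.5, and the lower bound in part 1 follows from Lemma 4.4. It remains to show that, for $G\in\mathcal C$, the community list has size $O^*(n^\gamma)$ and can be computed in time $O^*(n+n^\gamma)$.

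Compute the family $\mathcal U_r$ of Lemma 3.4. Apply Lemma 5.4 to $G|_U$ for every $U\in\mathcal U_r$, and let $\mathcal N$ be the union of the resulting lists. Then $|\mathcal N|=O^*(n^\gamma)$. Put $\ell=r2^r\ell_0$. Every copy in $G$ is a copy in some $G|_U\in\mathcal C$, so Lemma 5.3 gives the following.

> $(\ast)$ For every copy $X$ in $G$ and every $x\in X$, some member of $\mathcal N$ contains $x$ and is within distance $\ell$ of $X$ in $L(G)$.

Consequently, the community of each component of $L(G)$ is the union of the members of $\mathcal N$ in that component. In particular, the community list has size at most $r|\mathcal N|$.

Now put $d=2\ell+1$ and $p=(d+1)r$, and compute $\mathcal U_p$. For each $U\in\mathcal U_p$, apply Lemma 5.6 to $G|_U$ and the members of $\mathcal N$ contained in $U$. Join the members of each component found by a path. Let $J$ be the graph on $\mathcal N$ formed by all these paths. It is constructed in time $O^*(n+|\mathcal N|)$.

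Copies that are connected in $J$ are connected in $L(G)$. Conversely, take a path in $L(G)$ between two members of $\mathcal N$. Using $(\ast)$, replace each internal copy by a member of $\mathcal N$ within distance $\ell$ of it. Consecutive members of the new sequence are joined by a walk of length at most $d$. Such a walk covers at most $p$ vertices, so it lies in $L(G|_U)$ for some $U\in\mathcal U_p$. Its ends are therefore connected in $J$.

Thus the unions of the components of $J$ form exactly the community list. Radix sort removes repeated vertices within each community. A lexicographic sort, in time linear in $n$ and the size of the list, then removes repeated communities and gives $\Pi_{\mathfrak R,k}(G)$. ∎

## 6 Limits to further improvement

We first show that the bound in terms of $|R|$ and $k$ is attained even when repeated communities are discarded.

**Example 6.1.** Let $r\ge k\ge1$, put $s=r-k+1$, and write $r=ts+u$ with $0\le u<s$. Let $R$ consist of $t$ disjoint edges of size $s$ and one further disjoint edge of size $u$. Let $G$ consist of $m$ disjoint edges of each of these sizes. In both graphs the small edges are omitted if $u=0$.

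Two copies with the same large edges share at least $r-u\ge k$ vertices. Any other two share at most $r-s<k$. So $\Pi_{\{R\},k}(G)$ has $\binom mt$ distinct parts, each of size $ts+mu$. Their total size is
$$\Theta\big(n^{\lceil r/(r-k+1)\rceil}\big),$$
and the shadows of these graphs have bounded degree. For $r=k$ the total size is $\Theta(n^k)$.

The other two limits are conditional. The *clique hypothesis* states that there is no constant $c$ such that, for every fixed $a$, the presence of $K_a$ in a simple $n$-vertex graph can be decided in time $O(n^c)$. This is the non-uniform form of $\mathrm{FPT}\ne\mathrm{W}[1]$.

On a nowhere dense class, Theorem 1.1 gives, for each finite $k$, an exponent independent of $\mathfrak R$. The usual subdivision argument, as in [10], gives the converse.

**Proposition 6.2.** *Assume the clique hypothesis. Let $\mathcal C$ be a subgraph-closed class of simple graphs that is not nowhere dense, and fix $k$. Then there is no $c$ such that every $\Pi_{\{R\},k}$ is computable on $\mathcal C$ in time $O(n^c)$.*

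*Proof.* For some $p\ge0$, such a class contains the $p$-subdivision of every simple graph [11, 12]. Let $R$ be the $p$-subdivision of $K_a$, with $a\ge4$, and let $G$ be the $p$-subdivision of a simple graph $H$. A morphism $R\to G$ sends branch vertices to vertices of $H$, since they have degree at least three. A path of length $p+1$ in $G$ between vertices of $H$ is a subdivided edge. Hence $\Pi_{\{R\},k}(G)$ has a part exactly when $H$ contains $K_a$. Since $G$ has $O(|V(H)|^2)$ vertices, an exponent $c$ as in the statement would give the exponent $2c$ for detecting every $K_a$. ∎

One might hope to compute the distinct parts in time proportional to $n$ plus their own worst-case total size. This fails even if we allow a fixed power of that quantity.

**Theorem 6.3.** *Assume the clique hypothesis. For every $c$ there are a finite $\mathfrak R$, a finite $k$ and a subgraph-closed class $\mathcal C$ with shadows of bounded degree, such that $\Pi_{\mathfrak R,k}(G)$ has at most four distinct parts for every $G\in\mathcal C$, but cannot be computed on $\mathcal C$ in time $O(n^c)$.*

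The proof is in Appendix A.

## 7 Exactness of the classification

In this section $\mathfrak R$ may be infinite. We recall the definitions from [1]. A scheme $\mathfrak C$ assigns to each graph a set of vertex subsets, its parts. It is *functorial* if every morphism sends each part into a part. It is *excisive* if $p\in\mathfrak C(G)$ implies $p\in\mathfrak C(G|_p)$. A scheme $\mathfrak D$ *refines* $\mathfrak C$ if, for every $G$, we have $\mathfrak C(G)\subseteq\mathfrak D(G)$ and each part of $\mathfrak D(G)$ lies in a part of $\mathfrak C(G)$.

Agdur proves that representable schemes are excisive and functorial, and that every excisive and functorial scheme is refined by a representable one. The latter statement has a short converse.

**Proposition 7.1.** *A scheme is excisive and functorial if and only if it is refined by a representable scheme.*

*Proof.* Only the "if" direction remains. Let a representable $\mathfrak D$ refine $\mathfrak C$, and let $p\in\mathfrak C(G)$, so that $p\in\mathfrak D(G)$. A morphism $G\to H$ sends $p$ into a part of $\mathfrak D(H)$, and hence into a part of $\mathfrak C(H)$. Also $p\in\mathfrak D(G|_p)$, so $p$ lies in a part of $\mathfrak C(G|_p)$. That part can only be $p$. ∎

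Agdur asks whether a more general line graph would give a more precise classification. Let a *line graph construction* assign to each $G$ a simple graph $\Lambda(G)$, and to each vertex $z$ of $\Lambda(G)$ a support $\operatorname{supp}(z)\subseteq V(G)$. It also assigns to each morphism $f:G\to H$, functorially, a vertex map $\Lambda(f)$. We require that $\Lambda(f)$ send adjacent vertices to adjacent or equal vertices, and that $f(\operatorname{supp}(z))\subseteq\operatorname{supp}(\Lambda(f)z)$. The associated scheme takes the union of the supports in each component. This covers all representable schemes, as well as the non-representable example in [1].

**Proposition 7.2.** *Some excisive and functorial scheme is not equal to the scheme of any line graph construction.*

*Proof.* Take as parts the maximal vertex sets in which every pair is an edge. This is the maximal linkage scheme of [3], and it is excisive and functorial directly from the definitions. Suppose it comes from a construction $\Lambda$.

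Let $G$ be a single vertex $v$, let $H$ be the path $avb$, and let $f:G\to H$ be the inclusion. Let $\sigma$ be the automorphism of $H$ that exchanges $a$ and $b$. Since $G$ has a part, $\Lambda(G)$ has a vertex $z$. From $\sigma f=f$ we see that $\Lambda(\sigma)$ fixes $\Lambda(f)z$, and so maps its component into itself. The corresponding part $p$ of $H$ satisfies $\sigma(p)\subseteq p$. But the parts of $H$ are $\{a,v\}$ and $\{v,b\}$, and $\sigma$ exchanges them. ∎

## 8 Open problems

Our algorithm is optimal in the worst case over a class. We do not know for which $\mathfrak R$ and $k$ the community list can be computed in time linear in $n$ and the size of the list of the particular input graph.

The constants arising from tree-depth colourings and types are very large. It would be useful to have a linear-time algorithm for $k=1$ with a moderate dependence on the motifs.

## Appendix A. Proof of Theorem 6.3

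For fixed $a$, the presence of $K_a$ can be decided in logarithmic space from an adjacency matrix. So it suffices to show that every language in deterministic logarithmic space reduces in linear time to computing some $\Pi_{\mathfrak R,k}$, on a subgraph-closed class of bounded degree where it has at most four parts. If all such schemes took time $O(n^c)$, every $K_a$ could be detected in time $O(n^{2c})$.

We simulate a machine by reversible moves, an idea familiar from [15, 16]. Every language in deterministic logarithmic space is accepted by a deterministic two-way finite automaton with some number $d$ of heads, reading a word between endmarkers [14]. We may assume that all heads start on the left endmarker and that each step moves exactly one head by one cell. We may also assume that the automaton accepts by returning all heads to the left endmarker and entering a special state with no further move.

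**From the automaton to sliding tokens.** Given a word, we build a coloured simple graph $W$ as a disjoint union of layers $W_0,\dots,W_d$. For $i\ge1$, the layer $W_i$ is the path of tape cells. The colour of a cell records $i$, the symbol in the cell, and its position modulo 3.

A *view* is a state together with one possible colour for each head. Suppose that in the view $z$ the automaton moves head $i$ in direction $\delta\in\{-1,1\}$. A *successor* of $z$ is any view that has the new state, has the residue of head $i$ changed by $\delta$, and has the same colours as $z$ for the other heads. The layer $W_0$ has a vertex for every view. It also has a vertex $(z,z')$, adjacent to $z$ and $z'$, whenever $z'$ is a successor of $z$. Each vertex of $W_0$ has its own colour. This layer does not depend on the word.

A *placement* chooses one vertex in each layer, subject to the following rule. If it chooses a view $z$ in $W_0$, the other colours must be those of $z$. If it chooses $(z,z')$, they must be those of $z$ or those of $z'$. A *slide* passes from one placement to another by moving one chosen vertex to a neighbour.

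Placements that choose a view are exactly the configurations of the automaton. From such a placement, only the vertex in $W_0$ can slide. While $(z,z')$ is chosen, the only head that can slide is the one moved in $z$. The residues confine it to at most two cells: a cell $x$ matching $z$ and the cell $x+\delta$ matching $z'$. Hence two distinct configurations are joined by slides, with no configuration in between, exactly when one follows from the other by a step of the automaton.

Each configuration has at most one next configuration, and the accepting configuration has none. So the initial and accepting configurations are connected by slides exactly when the word is accepted. Call their views $z_0$ and $z_1$. Each of these views occurs in only one placement, since it puts all heads on the left endmarker.

**From sliding tokens to a hypergraph.** Number the colours $2,\dots,b$. Let $\Delta\ge2$ bound the degrees of $W$ for all words, and put $s=2\Delta+b+1$.

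Create two vertices for each edge of $W$. For $v\in V(W)$, let $E_v$ consist of the vertices created for the edges at $v$, together with enough new *private* vertices to make $|E_v|=s$. Let $F_v$ be a set of private vertices of $E_v$ whose size is the colour of $v$. For $i=0,1$, choose a private vertex $x_i\in E_{z_i}\setminus F_{z_i}$.

The hypergraph $G$ has all these vertices and one more vertex $y^*$. Its edges are the sets $E_v$ and $F_v$, together with a loop at every vertex except $x_0$ and $x_1$. It is constructed in linear time, and its shadow has bounded degree.

There is one motif for each colour sequence $(c_0,\dots,c_d)$ allowed by the placement rule. It is the disjoint union of one looped vertex and $d+1$ blocks. Block $i$ is an edge of size $s$ containing an edge of size $c_i$, with loops at all its vertices. The one exception is that, if $c_0$ is the colour of $z_0$ or $z_1$, one vertex of block $0$ outside the smaller edge has no loop. All motifs have $r=(d+1)s+1$ vertices. Put $k=r-s+2$, so that distinct copies $X$ and $Y$ are adjacent exactly when $|X\setminus Y|\le s-2$.

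The only edges of size $s$ are the $E_v$, and $F_u\subseteq E_v$ only when $u=v$. So the copies in $G$ are exactly the sets
$$E_{v_0}\cup\dots\cup E_{v_d}\cup\{y\},$$
where $(v_0,\dots,v_d)$ is a placement and $y$ is any other looped vertex.

Distinct copies with the same placement are adjacent. For distinct $u$ and $v$ in one layer, $|E_u\setminus E_v|$ equals $s-2$ if $u$ and $v$ are neighbours and $s$ otherwise. Thus placements that differ by a slide have adjacent copies, obtained by taking $y=y^*$ in both. For any other pair of distinct placements, all corresponding copies satisfy
$$|X\setminus Y|\ge\min\{s,\,2s-4\}-1>s-2.$$
So the components of $L(G)$ correspond to the classes of placements under slides. A copy contains $x_i$ exactly when its placement chooses $z_i$. Therefore the word is accepted exactly when some part of $\Pi_{\mathfrak R,k}(G)$ contains both $x_0$ and $x_1$.

**There are at most four parts.** Let $\mathcal C$ be the subgraph closure of the graphs $G$ over all words, and let $H$ be a subgraph of one of them. A morphism from a motif into $H$ sends looped vertices to looped vertices. If the motif has an unlooped vertex, its block maps onto $E_{z_i}$ for some $i\in\{0,1\}$, and that vertex must map to $x_i$. So every part consists of looped vertices of $H$ and possibly $x_0$ and $x_1$.

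Conversely, let $X$ be a copy in $H$, and let $y\notin X$ be a looped vertex of $H$. Moving the image of the motif's separate looped vertex to $y$ gives a copy adjacent to $X$. So every part contains all looped vertices of $H$. A part is therefore determined by its intersection with $\{x_0,x_1\}$, and there are at most four distinct parts. ∎
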